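\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\lw}{<^{\mathsf{w}}}
\newcommand{\lz}{<^{\mathsf{z}}}
\newcommand{\llex}{<^{\mathsf{lex}}}
\newcommand{\cmp}{\mathrm{cmp}}

\title{Inference with System W Is co-W[1]-Hard for Treewidth\\ Despite Syntax Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether inference operators that satisfy syntax splitting admit efficient local computation, as Bayesian networks do.
Lexicographic inference, system W, and c-inference all satisfy the splitting postulates, but they behave in three different ways on inputs (belief base and query) of length $n$ and treewidth $w$.
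Lexicographic inference takes time $2^{O(w)}n^{O(1)}$ by standard methods.
We show that system W can be decided in time $n^{O(2^w)}$, that it is co-W[1]-hard for the parameter $w$, and that the exponent $2^w$ is optimal up to a constant factor under the Exponential Time Hypothesis.
The lower bounds hold for every weakening of system W that retains system P, the inferences of system Z, and the independence postulate.
Apart from lexicographic inference, they also hold for every operator that extends system Z, satisfies independence, and orders sets of falsified conditionals by a rule invariant under renaming conditionals and shifting their layers.
Finally, we show that c-inference is coNP-complete for treewidth at most 15, even if the belief base splits into parts with at most two atoms.
\end{abstract}

\section{Introduction}

A central task in knowledge representation is to draw inferences from a belief base of conditionals $(B|A)$, each expressing that $A$ usually implies $B$.
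The classical methods are system P \cite{KLM90} and system Z \cite{Pearl90}, which corresponds to rational closure \cite{LM92}.
Neither of them keeps unrelated parts of a belief base independent of each other.
This requirement was formalized as \emph{syntax splitting} by Kern-Isberner, Beierle, and Brewka \cite{KBB20}, who established it for c-inference \cite{KI01,BEKK18}.
Haldimann and Beierle \cite{HB22} proved that system W \cite{KB22} satisfies syntax splitting while also extending rational closure.
The same is true of lexicographic inference \cite{Leh95,HKM22}.

One of the main motives for splitting is computational.
Probabilistic reasoning became feasible through algorithms that pass messages along a tree of small, overlapping sets of variables, and one would like to have the same for conditionals.
Splittings with overlapping parts have been introduced \cite{HKMHB23,BSHWHK24}, and c-representations have been decomposed along constraint networks and hypertrees \cite{WK24,KHSWB26}.
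The splitting postulates, however, only concern queries that respect the splitting.
They leave open whether a treelike structure is enough for efficient inference.
The usual measure of such a structure is the \emph{treewidth} $w$, and the usual goal is \emph{fixed-parameter tractability}, i.e., a running time $f(w)\,n^{O(1)}$ on inputs of length $n$.

In this paper, we answer this question for all three operators, where $w$ refers to the belief base and the query together.
For lexicographic inference, standard variable elimination suffices.
For system W, we give an algorithm that runs in time $n^{O(2^w)}$.
We then show that system W is not fixed-parameter tractable unless $\mathrm{FPT}=\mathrm{W}[1]$, and that time $f(w)\,n^{o(2^w)}$ is impossible under the Exponential Time Hypothesis (ETH).
For c-inference, we prove coNP-completeness already for $w\le 15$.
The hard belief bases split into many parts, which interact only through the query.
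If connected bases are allowed, queries consisting of two literals suffice, and the width grows by at most two.

The lower bound for system W comes from the two properties that were brought together in \cite{HB22}.
It holds for every operator that satisfies system P and independence, extends system Z, and draws no more inferences than system W.
We also consider \emph{layer rules}, which order sets of falsified conditionals in a way that is invariant under renaming the conditionals and shifting their tolerance layers.
Among the layer rules that extend system Z and satisfy independence, every rule except the lexicographic one is subject to the same lower bound.

The unrestricted complexity of conditional and prioritized reasoning is studied in \cite{EL00,CLS98}.
The closest results on treewidth that we know concern circumscription without priorities, which is fixed-parameter tractable \cite{GPW10}, with a doubly exponential dependence on $w$ that is necessary under ETH \cite{LMM18}.
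With an unbounded number of priority levels, as in system W, the term $2^w$ moves into the exponent of $n$.
Tight bounds of this form are known for graph colouring and clique-width \cite{FGLSZ19}, and hardness for treewidth is known for logic programs with weight or cardinality constraints \cite{PRSW14}.

We recall the operators in Sec.~\ref{sec:background} and the notions of splitting and treewidth in Sec.~\ref{sec:width}.
Sec.~\ref{sec:upper} presents the algorithm for system W, and Sec.~\ref{sec:lower} proves the matching lower bound.
Sec.~\ref{sec:c} treats c-inference, Sec.~\ref{sec:literals} transfers the lower bounds to queries over literals, and Sec.~\ref{sec:conclusion} concludes.

\section{Inductive Inference from Conditionals}
\label{sec:background}

Let $\Sigma$ be a finite set of atoms, $\mathcal L_\Sigma$ its propositional language, and $\Omega_\Sigma$ its set of worlds.
We write $AB$ for $A\wedge B$ and $\ol A$ for $\neg A$, and we identify a world with the complete conjunction describing it.
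The restriction of $\omega$ to $\Sigma'\subseteq\Sigma$ is $\omega_{|\Sigma'}$.
The models of $AB$ \emph{verify} the conditional $(B|A)$, and the models of $A\ol B$ \emph{falsify} it.
For a \emph{belief base} $\Delta$, i.e., a finite set of conditionals, $\xi(\omega)$ is the set of conditionals in $\Delta$ that $\omega$ falsifies.

A set of conditionals \emph{tolerates} $r$ if some world verifies $r$ without falsifying a member of the set.
Let $\Delta^j$ consist of those conditionals in $\Delta\setminus\bigcup_{i<j}\Delta^i$ that this set tolerates.
The base is \emph{consistent} if the process exhausts it, and then $(\Delta^0,\dots,\Delta^k)$ is its \emph{tolerance partition} \cite{Pearl90}.
All belief bases in this paper are consistent.
The conditionals in $\Delta^j$ have \emph{layer} $j$, and $X^j$ denotes the set of elements of $X$ that have layer $j$.

\begin{definition}[system Z, system W, lexicographic inference \cite{Pearl90,KB22,Leh95}]
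For $X,Y\subseteq\Delta$ let
\begin{itemize}
\item $X\lz Y$ iff some element of $Y$ has a greater layer than all elements of $X$,
\item $X\lw Y$ iff there is an $m$ with $X^m\subsetneq Y^m$ and $X^j=Y^j$ for all $j>m$,
\item $X\llex Y$ iff there is an $m$ with $|X^m|<|Y^m|$ and $|X^j|=|Y^j|$ for all $j>m$.
\end{itemize}
Each of these strict partial orders is applied to worlds by comparing $\xi(\omega)$ with $\xi(\omega')$.
We write $A\nm^{\mathsf z}_\Delta B$, $A\nm^{\mathsf w}_\Delta B$, or $A\nm^{\mathsf{lex}}_\Delta B$ if $B$ holds in all models of $A$ that are minimal in the respective order.
\end{definition}

As $\Omega_\Sigma$ is finite, this agrees with the usual definitions.
The order $\lw$ is the inclusion-based preference underlying preferred subtheories \cite{Bre89,BCDLP93}, and it is also used in the multipreference closure \cite{GG21}.

\begin{definition}[c-inference \cite{KI01,BEKK18}]
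For \emph{impacts} $\eta\colon\Delta\to\mathbb N_0$, the \emph{rank} of a world is $\kappa_\eta(\omega)=\sum_{r\in\xi(\omega)}\eta(r)$.
The rank $\kappa_\eta(F)$ of a formula is the least rank of its models, or $\infty$ if it has none.
We call $\eta$ a \emph{c-representation} of $\Delta$ if $\kappa_\eta(AB)<\kappa_\eta(A\ol B)$ for all $(B|A)\in\Delta$.
We write $A\nm^{\mathsf c}_\Delta B$ if, for every c-representation, $B$ holds in all models of $A$ of least rank.
\end{definition}

These four methods are \emph{inductive inference operators} \cite{KBB20}.
Such an operator assigns to each $\Delta$ a relation $\nm_\Delta$ that contains the conditionals of $\Delta$ and yields only classical consequences if $\Delta$ is empty.
An operator \emph{extends} another one if it draws all inferences of the latter from every base.
It \emph{satisfies system P} if each $\nm_\Delta$ is closed under reflexivity, left logical equivalence, right weakening, And, Or, and cautious monotony \cite{KLM90}.

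\section{Syntax Splitting and Treewidth}
\label{sec:width}

A base $\Delta=\Delta_1\cup\Delta_2$ \emph{splits} along a partition $\{\Sigma_1,\Sigma_2\}$ of $\Sigma$ if $\Delta_i$ uses only atoms from $\Sigma_i$.
An operator satisfies \emph{syntax splitting} \cite{KBB20} if the following postulates of relevance and independence hold for all such splittings and $\{i,j\}=\{1,2\}$.
\begin{description}
\item[(Rel)] For $A,B\in\mathcal L_{\Sigma_i}$, we have $A\nm_\Delta B$ iff $A\nm_{\Delta_i}B$.
\item[(Ind)] For $A,B\in\mathcal L_{\Sigma_i}$ and consistent $D\in\mathcal L_{\Sigma_j}$, we have $A\nm_\Delta B$ iff $AD\nm_\Delta B$.
\end{description}

A tree decomposition allows the parts to overlap, and it takes the query into account.

\begin{definition}[instance, treewidth]
An \emph{instance} $(\Delta,A,B)$ consists of a belief base $\Delta$, a formula $A$ given as a list of conjuncts, and a formula $B$.
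It asks whether $A\nm_\Delta B$.
Its \emph{items} are the conditionals in $\Delta$, the conjuncts of $A$, and $B$, and its signature is the set of atoms occurring in them.
A \emph{tree decomposition} is a tree whose nodes carry sets of atoms, called \emph{bags}, such that the atoms of each item lie in a common bag and the nodes whose bags contain a given atom form a subtree.
Its \emph{width} is the greatest bag size minus one.
The \emph{treewidth} of the instance is the least width of a tree decomposition.
\end{definition}

Throughout, $n$ is the length of an instance, $w$ is its treewidth, and $k$ is the greatest layer of $\Delta$.
We use the following standard fact, which combines variable elimination \cite{Dec99} with the computation of a decomposition of width $O(w)$ \cite{Kor21}.

\begin{lemma}
\label{lem:elim}
Let $F$ be a conjunction of formulas each of which has all its atoms in one item, and let impacts $\eta$ be given in binary.
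Then $\kappa_\eta(F)$ can be computed, and the consistency of $F$ can be decided, in time $2^{O(w)}$ times a polynomial in the input length.
\end{lemma}

This settles the case of lexicographic inference, which serves as our point of comparison.

\begin{proposition}
\label{prop:lex}
The tolerance partition can be computed, and lexicographic inference can be decided, in time $2^{O(w)}n^{O(1)}$.
\end{proposition}
\begin{proof}
The partition requires at most $|\Delta|^2$ consistency tests of the kind in Lemma~\ref{lem:elim}.
If each conditional of layer $j$ has impact $(|\Delta|+1)^j$, then $\kappa_\eta$ induces $\llex$.
It remains to compute $\kappa_\eta(A)$ and $\kappa_\eta(A\ol B)$.
\end{proof}

Our lower bounds use belief bases of a very simple form.

\begin{definition}[tower, tower base]
The \emph{tower} on the atoms $t_0,\dots,t_\ell$, with \emph{top} $t_\ell$, is
\[
T(t_0,\dots,t_\ell)=\{(\ol{t_0}\,|\,\top)\}\cup\{(\ol{t_j}\,|\,t_{j-1}\vee t_j)\mid 1\le j\le\ell\}.
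\]
A \emph{tower base} is a union of towers on pairwise disjoint sets of atoms.
Atoms that occur in no tower are \emph{free}.
\end{definition}

A tower base splits into its towers.
The conditional with consequent $\ol{t_j}$ is falsified exactly if $t_j$ is true, and we identify it with $t_j$.
Thus $\xi(\omega)$ is the set of tower atoms that are true in $\omega$.
The next lemma determines the layers and the c-representations.

\begin{lemma}
\label{lem:tower}
A tower base is consistent, and $t_j$ has layer $j$.
Its c-representations are exactly the impacts with $0<\eta(t_0)<\dots<\eta(t_\ell)$ in each tower.
\end{lemma}
\begin{proof}
Suppose that exactly the conditionals with index less than $j$ have been removed.
Then $t_j$ is tolerated, as witnessed by the world in which only $t_{j-1}$ is true (no atom, if $j=0$).
For $i>j$, verifying $t_i$ falsifies the remaining conditional $t_{i-1}$.
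This gives the layers.
The least rank of a world falsifying $t_j$ is $\eta(t_j)$, and that of a world verifying it is $\eta(t_{j-1})$, or $0$ if $j=0$.
\end{proof}

\begin{example}
Let $\Delta$ consist of two towers whose tops $g$ and $h$ have layers $i$ and $j$.
Let $z$ be free and $A=(z\to g)\wedge(\ol z\to h)$.
The best models of $Az$ falsify $\{g\}$, and the best models of $A\ol z$ falsify $\{h\}$.
Hence $A\nm^{\mathsf w}_\Delta\ol z$ iff $i>j$.
The two halves of this instance share only the atom $z$, yet system W compares two arbitrarily large numbers across it.
We will see that $w$ shared atoms support about $2^w$ independent comparisons of this kind.
\end{example}

\section{System W Is Polynomial for Bounded Treewidth}
\label{sec:upper}

In this section, we show how to search for a minimal model of $A$ that violates $B$ along a tree decomposition.
We first summarize the comparison of two sets of conditionals in a single number.

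Let $\cmp(X,Y)=0$ if $X=Y$.
Otherwise let $m$ be the greatest layer with $X^m\ne Y^m$, and put $\cmp(X,Y)=-(m+1)$ if $X^m\subsetneq Y^m$ and $\cmp(X,Y)=m+1$ if not.
Then $X\lw Y$ iff $\cmp(X,Y)<0$.
On $V=\{0,\pm1,\dots,\pm(k+1),\infty\}$, let $x\oplus y$ be the argument of greater absolute value, and $\max\{x,y\}$ if $|x|=|y|$.
The following lemma shows that comparisons can be combined and minimized part by part.

\begin{lemma}
\label{lem:cmp}
The operation $\oplus$ is monotone in each argument.
If $X_1\cup Y_1$ and $X_2\cup Y_2$ are disjoint, then
\[
\cmp(X_1\cup X_2,\,Y_1\cup Y_2)=\cmp(X_1,Y_1)\oplus\cmp(X_2,Y_2).
\]
\end{lemma}
\begin{proof}
Fix $y$, and let $I=[-y,y]$ if $y\ge0$ and $I=[y,-y)$ if $y<0$.
The map $x\mapsto x\oplus y$ sends the interval $I$ to its element $y$ and fixes all other values, so it is monotone.
As $\oplus$ is commutative, this proves the first claim.

The equation is clear if one of the two values on the right is $0$.
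If the greatest differing layers of the two pairs are distinct, the greater one decides the comparison of the unions.
If both equal $m$, the unions are in strict inclusion at layer $m$ iff both pairs are, i.e., iff both values are negative.
\end{proof}

The algorithm stores sets of tables, as is done for formulas with two quantifier blocks \cite{Chen04}.
Its table entries are values in $V$.

\begin{proposition}
\label{prop:upper}
System W inference can be decided in time $(k+2)^{O(2^w)}n^{O(1)}$, and hence in time $n^{O(2^w)}$.
\end{proposition}
\begin{proof}
Compute the layers by Proposition~\ref{prop:lex} and a decomposition of width $w$ in time $2^{O(w^3)}n^{O(1)}$ \cite{Bod96}.
By the usual normalization \cite{CFK15}, we may assume that it is rooted, has polynomially many nodes, and has empty bags at the root and the leaves.
We may also assume that each inner node does one of four things: it adds one atom to the bag of its only child, removes one atom from it, keeps the bag and \emph{introduces} an item whose atoms lie in it, or joins two children that have the same bag as itself.
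Every item is introduced exactly once.

For a node $t$, let $\Sigma_t$ be its bag and $\Sigma_t^*$ the union of the bags in its subtree.
Let $A_t$ be the conjunction of the conjuncts of $A$ introduced in the subtree.
Let $A'_t$ be $A_t\ol B$ if $B$ is introduced there, and $A_t$ otherwise.
For a world $\alpha$ over $\Sigma_t^*$, let $\xi_t(\alpha)$ be the set of conditionals introduced in the subtree that $\alpha$ falsifies.
For $\alpha'\in\Omega_{\Sigma_t^*}$ define a table $F_t^{\alpha'}\colon\Omega_{\Sigma_t}\to V$ by
\[
F_t^{\alpha'}(\beta)=\min\{\cmp(\xi_t(\alpha),\xi_t(\alpha'))\mid \alpha\in\Omega_{\Sigma_t^*},\ \alpha\models A_t,\ \alpha_{|\Sigma_t}=\beta\},
\]
where $\min\emptyset=\infty$.
We compute the sets
$S_t=\{(\alpha'_{|\Sigma_t},F_t^{\alpha'})\mid\alpha'\models A'_t\}$
from the leaves upwards.
At a leaf, the only pair consists of the empty world and the table with value $0$.
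At an inner node, the pairs $(\beta',F)$ of the child are transformed as follows.
\begin{enumerate}
\item \emph{Adding an atom.} Extend $\beta'$ in both ways, and let the new table ignore the new atom.
\item \emph{Removing an atom $a$.} Restrict $\beta'$, and use the table $\beta\mapsto\min\{F(\beta a),F(\beta\ol a)\}$.
\item \emph{Introducing a conditional of layer $j$.} Replace $F(\beta)$ by $F(\beta)\oplus x$. Here $x=j+1$ if only $\beta$ falsifies the conditional, $x=-(j+1)$ if only $\beta'$ does, and $x=0$ otherwise.
\item \emph{Introducing a conjunct of $A$.} Discard the pair if $\beta'$ violates the conjunct. Otherwise set $F(\beta)=\infty$ for all $\beta$ that violate it.
\item \emph{Introducing $B$.} Discard the pair if $\beta'\models B$.
\item \emph{Joining.} For all pairs $(\beta',F_1)$ and $(\beta',F_2)$ of the two children with the same first component, form $(\beta',\,\beta\mapsto F_1(\beta)\oplus F_2(\beta))$.
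\end{enumerate}
Rules 1, 2, 4, and 5 follow from the definition of $S_t$, and rule 3 follows from Lemma~\ref{lem:cmp}.
At a join, the two subtrees share no item and no atom outside $\Sigma_t$.
Once the values on the bag are fixed, the two halves of $\alpha'$, and likewise those of $\alpha$, can therefore be chosen independently.
By Lemma~\ref{lem:cmp}, the comparison value is the $\oplus$-combination of the values of the halves, and it is least if both of them are least.
This proves rule 6.

At the root, $F^{\alpha'}$ has a single entry, which is negative iff some model of $A$ lies below $\alpha'$.
Hence $A\nm^{\mathsf w}_\Delta B$ iff all pairs at the root have a negative entry.
Each $S_t$ has at most $2^{w+1}(2k+4)^{2^{w+1}}$ elements, and each step takes time polynomial in this number and $n$.
\end{proof}

If $\Delta$ splits into parts with at most $s$ conditionals each, then $k<s$ by \cite[Lemma~1]{HB22}.
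So system W is fixed-parameter tractable in $w$ and $s$ together.

\section{System W Is Hard for Treewidth}
\label{sec:lower}

We now show that Proposition~\ref{prop:upper} is optimal under ETH.
The proof covers many operators at once, and we prepare it with three lemmas.

Consider a supply of \emph{tokens}, each with a layer in $\mathbb N_0$, with infinitely many tokens in every layer.

\begin{definition}[layer rule]
A \emph{layer rule} is a strict partial order $\prec$ on finite sets of tokens with the following invariance property: $X\prec Y$ iff $\pi(X)\prec\pi(Y)$ whenever $\pi$ maps $X\cup Y$ injectively to tokens and changes all layers by the same integer.
The operator induced by $\prec$ regards conditionals as tokens, orders worlds by $\xi(\omega)\prec\xi(\omega')$, and infers $B$ from $A$ if all minimal models of $A$ satisfy $B$.
The rule is \emph{admissible} if this operator extends system Z and satisfies (Ind).
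\end{definition}

The orders $\lz$, $\lw$, and $\llex$ are layer rules, and the last two are admissible \cite{KB22,HB22,Leh95,HKM22}.
The first lemma translates admissibility into properties of the order.

\begin{lemma}
\label{lem:rule}
Let $\prec$ be an admissible layer rule.
\begin{enumerate}
\item[(a)] If $D$ is disjoint from $X\cup Y$, then $X\prec Y$ iff $X\cup D\prec Y\cup D$.
\item[(b)] If $X\lw Y$, then $X\prec Y$.
\item[(c)] If $|X^j|=|Y^j|$ for all $j$, then $X\not\prec Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tower}, we can represent each token involved as the top of a tower of its own.
For distinct worlds, $\omega\vee\omega'\nm_\Delta\ol{\omega'}$ holds iff $\xi(\omega)\prec\xi(\omega')$.

(a) We may assume $X\ne Y$ and $D\neq\emptyset$.
Let $\Sigma_1$ and $\Sigma_2$ contain the atoms of the towers for $X\cup Y$ and for $D$, respectively.
Let $\alpha,\alpha'\in\Omega_{\Sigma_1}$ have the sets of true atoms $X$ and $Y$.
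By (Ind), the truth of $(\alpha\vee\alpha')\delta\nm_\Delta\ol{\alpha'}$ does not depend on $\delta\in\Omega_{\Sigma_2}$.
Taking for $\delta$ the worlds whose sets of true atoms are $\emptyset$ and $D$ gives the claim.

(b) If $X\lw Y$, then $X\setminus Y\lz Y\setminus X$.
As the operator extends system Z, we get $X\setminus Y\prec Y\setminus X$.
Now apply (a) with $D=X\cap Y$.

(c) Some layer-preserving permutation of $X\cup Y$ exchanges $X$ and $Y$, so $X\prec Y$ would imply $Y\prec X$.
\end{proof}

Lexicographic inference lets any lower layer break a tie in a higher one.
The next lemma shows that every other admissible rule leaves such ties unresolved once the layers are far enough apart.

\begin{lemma}
\label{lem:gap}
For every admissible layer rule $\prec$ other than $\llex$ there is a $d\ge1$ with the following property.
If $L\ge d$, $X^L\ne Y^L$, $|X^L|=|Y^L|$, and all other tokens of $X\cup Y$ have layers less than $L-d$, then $X\not\prec Y$.
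\end{lemma}
\begin{proof}
For $d\ge1$, let $(T_d)$ be the statement that $\{x\}\prec\{y,g\}$, where $x\ne y$ have a common layer $L\ge d$ and $g$ has layer $L-d$.
By invariance, its truth depends only on $d$.

We first show that some $(T_d)$ fails.
Assume that all of them hold, and let $X\llex Y$, decided at layer $m$.
After a shift we may assume that $X\cup Y$ has no token of layer $0$.
Choose $X_*$ with the same number of tokens as $X$ in every layer such that $X_*^j=Y^j$ for $j>m$ and $X_*^m\subsetneq Y^m$.
There is a sequence $X=X_0,\dots,X_s=X_*$ in which each step replaces one token by another of the same layer.
Take distinct tokens $g_1,\dots,g_s$ of layer $0$.
The statements $(T_d)$ and Lemma~\ref{lem:rule}(a), followed by Lemma~\ref{lem:rule}(b) in the last step, give
\[
X_0\prec X_1\cup\{g_1\}\prec\dots\prec X_s\cup\{g_1,\dots,g_s\}\prec Y.
\]
Thus $\prec$ contains $\llex$.
Conversely, if $X\prec Y$, then $Y\llex X$ is excluded by asymmetry, and equal numbers in all layers are excluded by Lemma~\ref{lem:rule}(c).
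So $X\llex Y$.
Hence $\prec$ equals $\llex$, a contradiction.

Now fix $d$ such that $(T_d)$ fails, and suppose that $X\prec Y$ for sets as in the statement.
By Lemma~\ref{lem:rule}(a) we may assume that $X$ and $Y$ are disjoint.
Then $U=X^L$ and $V=Y^L$ are disjoint, nonempty, and of equal size.
Put $Q=Y\setminus V$.
Since $U=X$ or $U\lw X$, we have $U\prec V\cup Q$.
Let $U'$ arise from $U$ by replacing one token $x$ with a fresh token $y$ of layer $L$, and let $Q'$ be a fresh copy of $Q$.
Mapping $U,V,Q$ onto $V,U',Q'$ shows $V\prec U'\cup Q'$.
For a token $g$ of layer $L-d$, Lemma~\ref{lem:rule}(a) and (b) now yield
\[
U\prec V\cup Q\prec U'\cup Q'\cup Q\prec U'\cup\{g\}.
\]
Cancelling $U\setminus\{x\}$ gives $(T_d)$, a contradiction.
\end{proof}

We reduce from \textsc{Multicoloured Clique}.
The input is a graph $G$ with vertices $1,\dots,N$, properly coloured with colours $1,\dots,K$, where $2\le K\le N$.
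The question is whether $G$ has a clique of size $K$.
This problem is W[1]-hard for the parameter $K$ \cite{FHRV09}.
Under ETH it cannot be solved in time $f(K)N^{o(K)}$ for any computable $f$ \cite{CHKX06,CFK15}.
We may assume that the set $E_{ij}$ of edges between the colours $i<j$ is never empty.

A \emph{selection} is a set containing exactly one edge from each $E_{ij}$.
An \emph{incidence} is a pair $p=(e,u)$ of an edge $e$ and an endpoint $u$ of $e$, and its colour is that of $u$.
A selection is the edge set of a $K$-clique iff any two of its incidences with the same colour have the same vertex.
Selecting edges and checking their endpoints is the standard scheme of \cite{FHRV09}.
Binary addresses are a known device for compressing treewidth, see e.g.\ \cite{FHP20}.
What is specific to our reduction is that vertices are stored as layers, so that the check is carried out by the preference order.

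Given $G$ and $d\ge1$, put $L=N+d+1$.
The tower base $\Delta_G$ has one tower for each of the following tops:
an atom $c_e$ of layer $L$ for every edge $e$, and atoms $g_p$ and $h_p$ of layer $u$ for every incidence $p=(e,u)$.
There are free atoms $z$ and $q_p$ for all incidences $p$, and $\lceil\log_2K\rceil$ free \emph{address} atoms.
Let $D_1,\dots,D_K$ be distinct complete conjunctions over the address atoms.
The formula $A_G$ states:
\begin{enumerate}
\item[(A1)] all tower atoms other than the tops are false;
\item[(A2)] for all $i<j$, exactly one $c_e$ with $e\in E_{ij}$ is true;
\item[(A3)] exactly one of $z$ and the atoms $q_p$ is true, and exactly one of $z$ and the atoms $h_p$ is true;
\item[(A4)] $g_p\leftrightarrow c_e\ol{q_p}$ and $(q_p\vee h_p)\to c_eD_i$, for every incidence $p=(e,u)$ of colour $i$.
\end{enumerate}
A condition ``exactly one of $v_1,\dots,v_m$'' is expressed with fresh free \emph{counter} atoms $y_0,\dots,y_m$.
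Its conjuncts are $\ol{y_0}$, $y_m$, and $(y_j\leftrightarrow(y_{j-1}\vee v_j))\wedge\neg(y_{j-1}v_j)$ for $1\le j\le m$.
We list the edges so that each $E_{ij}$ is contiguous, list the incidences in the order of their edges, and put $z$ first in (A3).

For a selection $S$ let $X_S=\{c_e,\,g_{(e,u)}\mid e\in S,\ u\in e\}$.
The next lemma describes the instance.

\begin{lemma}
\label{lem:models}
For fixed $d$, the instance $(\Delta_G,A_G,\ol z)$ can be constructed in polynomial time and has treewidth at most $\lceil\log_2K\rceil+17$.
The sets $\xi(\omega)$ with $\omega\models A_Gz$ are exactly the sets $X_S$.
The sets $\xi(\omega)$ with $\omega\models A_G\ol z$ are exactly the sets $(X_S\setminus\{g_p\})\cup\{h_{p'}\}$, where $p$ and $p'$ are incidences of $S$ with the same colour.
\end{lemma}
\begin{proof}
There are $O(N^2)$ towers with at most $L+1$ atoms each, so the construction is polynomial.
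Form a path with one bag for each edge $e$.
The bag contains $z$, the address atoms, $c_e$, and the six atoms $g_p,h_p,q_p$ of the two incidences of $e$.
It also contains the counter atoms that share a conjunct with $c_e$ or with these $h_p,q_p$, namely two from (A2) and six from (A3).
The first bag additionally receives the two initial counter atoms of (A3).
Attach each tower as a path of bags $\{t_{j-1},t_j\}$ to the bag containing its top.
This is a tree decomposition with at most $\lceil\log_2K\rceil+18$ atoms per bag.

By (A2), the true atoms $c_e$ of a model form a selection $S$.
If $z$ is true, all $q_p$ and $h_p$ are false, and (A4) gives $\xi(\omega)=X_S$.
If $z$ is false, exactly one $q_p$ and one $h_{p'}$ are true.
By (A4), both $p$ and $p'$ are incidences of $S$ with the colour named by the address, and $g_p$ is the only false atom of $X_S$.
Conversely, each of these choices extends to a model.
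\end{proof}

We can now prove the lower bound. Both of its cases include system W.

\begin{proposition}
\label{prop:lower}
Let $C$ be an inductive inference operator that extends system Z and satisfies (Ind).
Assume that
\begin{enumerate}
\item[(i)] $C$ satisfies system P and system W extends $C$, or
\item[(ii)] $C$ is induced by a layer rule other than $\llex$.
\end{enumerate}
Then inference with $C$ is co-W[1]-hard for the parameter $w$.
Under ETH it cannot be decided in time $f(w)\,n^{o(2^w)}$ for any computable $f$.
Both statements hold even for tower bases.
\end{proposition}
\begin{proof}
Let $\prec$ be $\lw$ in case (i) and the rule inducing $C$ in case (ii).
Take $d$ from Lemma~\ref{lem:gap}, and write $\nm$ for the relation that $C$ assigns to $\Delta_G$.
We show that
\begin{equation}
\label{eq:clique}
A_G\nm\ol z\quad\text{if and only if}\quad G\text{ has no $K$-clique.}
\end{equation}

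\emph{Direction $\Rightarrow$ of \eqref{eq:clique}:}\quad
Suppose that $S$ is the edge set of a $K$-clique, and let $\omega'\models A_Gz$ with $\xi(\omega')=X_S$.
Let $\omega$ be any model of $A_G$.
If its selection differs from $S$, then $\xi(\omega)$ and $X_S$ have distinct parts of size $\binom K2$ in layer $L$, and all their other elements have layers at most $N<L-d$.
So $\xi(\omega)\not\prec X_S$ by Lemma~\ref{lem:gap}.
If its selection is $S$, then $\xi(\omega)$ is $X_S$ or arises from $X_S$ by replacing some $g_p$ with some $h_{p'}$, where $p$ and $p'$ have the same colour.
As $S$ comes from a clique, $p$ and $p'$ have the same vertex, so $g_p$ and $h_{p'}$ have the same layer.
Then $\xi(\omega)\not\prec X_S$ by Lemma~\ref{lem:rule}(c).

Thus $\omega'$ is a minimal model of $A_G$, and the operator induced by $\prec$ does not infer $\ol z$ from $A_G$.
This operator equals or extends $C$, so $A_G\nm\ol z$ fails.

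\emph{Direction $\Leftarrow$ of \eqref{eq:clique}:}\quad
Suppose that $G$ has no $K$-clique, and let $\omega'\models A_Gz$ with $\xi(\omega')=X_S$.
Then $S$ has incidences $p=(e,u)$ and $p'=(e',u')$ of the same colour with $u>u'$.
By Lemma~\ref{lem:models} there is a model $\omega$ of $A_G$ with
\[
\xi(\omega)=(X_S\setminus\{g_p\})\cup\{h_{p'}\}\lw X_S.
\]
In case (ii), Lemma~\ref{lem:rule}(b) shows that $\omega'$ is not minimal.
As $\omega'$ was arbitrary, $A_G\nm\ol z$.

In case (i), let $\Sigma_1$ consist of the free atoms and the atoms of the towers of $g_p$ and $h_{p'}$, and let $\Sigma_2$ consist of all other atoms.
The base splits along this partition.
The worlds $\omega$ and $\omega'$ have a common restriction $\delta$ to $\Sigma_2$.
Let $\alpha$ and $\alpha'$ be their restrictions to $\Sigma_1$.
Some model of $\alpha$ falsifies only $h_{p'}$, while every model of $\alpha'$ falsifies $g_p$, which has a greater layer.
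So system Z, and hence $C$, infers $\ol{\alpha'}$ from $\alpha\vee\alpha'$.
By (Ind), $(\alpha\vee\alpha')\delta\nm\ol{\alpha'}$, and system P turns this into $\omega\vee\omega'\nm\ol{\omega'}$.
We also have $A_G\ol{\omega'}\nm\ol{\omega'}$, so Or yields $A_G\nm\ol{\omega'}$.
This holds for all models $\omega'$ of $A_Gz$.
Reflexivity, And, and right weakening now give $A_G\nm\ol z$.

By Lemma~\ref{lem:models}, the instance has $n\le N^{O(1)}$ and $2^w\le2^{18}K$.
So \eqref{eq:clique} is a parameterized reduction from \textsc{Multicoloured Clique} to the complement of the inference problem.
An algorithm with running time $f(w)\,n^{o(2^w)}$ would solve \textsc{Multicoloured Clique} in time $f'(K)N^{o(K)}$ for a computable $f'$.
\end{proof}

Combining Propositions~\ref{prop:lex} and \ref{prop:lower} classifies the admissible layer rules.

\begin{proposition}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, the lexicographic order is the only admissible layer rule whose inference problem is fixed-parameter tractable in the treewidth.
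\end{proposition}

On tower bases, system W is prioritized circumscription of the tower atoms with all free atoms varying.
Moreover, the proof of Proposition~\ref{prop:upper} works for any given assignment of layers.
So both bounds also apply to prioritized circumscription without fixed atoms when the priority levels are part of the input.

\section{c-Inference Is Hard for Constant Treewidth}
\label{sec:c}

Although c-inference draws fewer conclusions than system W \cite{KB22}, bounding the treewidth does not make it tractable unless $\mathrm P=\mathrm{NP}$.
The reason is that a world has least rank exactly if the impacts satisfy certain linear inequalities, and such inequalities can pass large numbers through small bags.
A related phenomenon is known for paths that are optimal for some choice of uncertain weights \cite{CZ02}.

A \emph{guarded system} has \emph{variables}, Boolean \emph{switches}, and a sequence of inequalities
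\[
J_j\colon\quad\sum_{x\in L_j}x<\sum_{x\in R_j}x\qquad(j=1,\dots,q),
\]
where $L_j$ and $R_j$ are nonempty sets of variables.
An inequality may have a \emph{guard} $\sigma=b$ with a switch $\sigma$ and $b\in\{0,1\}$.
Given values of the switches, it is \emph{active} if it has no guard or its guard holds.
A \emph{solution} consists of switch values and positive rational values of the variables that satisfy all active inequalities.
A variable or switch is \emph{live} at all indices from its first to its last occurrence.

\begin{lemma}
\label{lem:system}
Solvability is NP-hard for guarded systems in which at most seven variables and switches are live at each index.
\end{lemma}
\begin{proof}
We reduce from \textsc{Partition} \cite{Karp72}, which asks whether positive integers $a_1,\dots,a_m$ with sum $2T$, given in binary, have a subfamily with sum $T$.
We use one global variable $u$.
For a positive integer $a$ with binary digits $b_1=1,b_2,\dots,b_\ell$, the \emph{chain for $a$} has fresh variables and the inequalities $u<y_1$ and, for $j=2,\dots,\ell$,
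\[
y_{j-1}<y'_{j-1},\qquad y_{j-1}+y'_{j-1}+b_ju<y_j.
\]
Its \emph{output} $y_\ell$ must exceed $au$.
If all inequalities are reversed, the output must be less than $au$.
In both cases, for $u=1$ there are positive solutions whose output is arbitrarily close to $a$.

For $i=1,\dots,m$ in turn, write down a chain for $a_i$ with output $v_i$, followed by
\begin{align*}
&x_{i-1}<x_i, && x_{i-1}+v_i<x_i\quad\text{with guard }\sigma_i=1,\\
&x'_{i-1}<x'_i, && x'_{i-1}+v_i<x'_i\quad\text{with guard }\sigma_i=0.
\end{align*}
End with a reversed chain for $T+1$ with output $v$, and with $x_m<v$ and $x'_m<v$.
Within a chain, at most $u$, two of the variables $x_i,x'_i$, and three chain variables are live.
Within the displayed block, at most $u,v_i,x_{i-1},x'_{i-1},x_i,x'_i,\sigma_i$ are live.

In a solution, both $\sum_{\sigma_i=1}a_i$ and $\sum_{\sigma_i=0}a_i$ are less than $T+1$, so both equal $T$.
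Conversely, suppose that both sums equal $T$.
Take $u=1$, and choose $x_0$, $x'_0$, and the slacks in the successive steps small enough.
Then $x_m,x'_m<T+\frac12<v$, and we have a solution.
\end{proof}

\begin{proposition}
\label{prop:c}
For every fixed $w_0\ge15$, c-inference is coNP-complete on instances of treewidth at most $w_0$.
Hardness holds even for tower bases with at most two atoms per tower.
\end{proposition}
\begin{proof}
\emph{Membership.}
Suppose that $\eta$ is a c-representation for which some $\omega'\models A\ol B$ has least rank among the models of $A$.
For each $r\in\Delta$ choose a verifying world $\omega_r$ of least rank.
Then $\eta$ solves the following linear system in $M=|\Delta|$ unknown impacts $\theta\ge0$:
\begin{align*}
\kappa_\theta(\omega)-\kappa_\theta(\omega_r)&\ge1&&\text{for all $r$ and all $\omega$ falsifying $r$,}\\
\kappa_\theta(\omega)-\kappa_\theta(\omega')&\ge0&&\text{for all }\omega\models A.
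\end{align*}
Every integer solution is a c-representation that refutes the inference.
The solution set is a nonempty polyhedron in the nonnegative orthant, so it has a vertex.
This vertex solves a nonsingular system of $M$ equations with all entries in $\{0,\pm1\}$.
By Cramer's rule, multiplying it by the absolute value of the determinant gives an integer solution with entries at most $M!$.
We can guess such impacts and check in polynomial time, by Lemma~\ref{lem:elim}, that they form a c-representation with $\kappa_\theta(A\ol B)=\kappa_\theta(A)<\infty$.

\emph{Hardness.}
Take a system as in Lemma~\ref{lem:system}.
Let $\Delta$ consist of a tower $T(x^-,x^+)$ for each variable $x$ and towers $T(\sigma^0)$ and $T(\sigma^1)$ for each switch $\sigma$.
Add free atoms $e_0,\dots,e_q$, and write $Q_j$ for $\ol{e_{j-1}}\,e_j$.
Let $f(x)$ and $l(x)$ be the first and the last index at which $x$ occurs.
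The conjuncts of $A$ are:
\begin{enumerate}
\item[(C1)] $\ol{e_0}$, all $e_{j-1}\to e_j$, and $\sigma^0\vee\sigma^1$ for each switch $\sigma$;
\item[(C2)] $Q_j\to\sigma^b$ if $J_j$ has the guard $\sigma=b$;
\item[(C3)] $Q_j\to x^-$ for $x\in R_j$;
\item[(C4)] $e_{f(x)-1}\to x^+$ and $\ol{e_{l(x)}}\to x^+$ for each $x$, and $Q_j\to x^+$ if $f(x)\le j\le l(x)$ and $x\notin L_j$.
\end{enumerate}
In a model of $A$, no $Q_j$ holds if $e_q$ is false, and exactly one holds otherwise.
Given this, (C4) says that $x^+$ must be true unless some $Q_j$ with $x\in L_j$ holds.
For $j=1,\dots,q$, form a bag from $e_{j-1}$, $e_j$, and the two atoms of each variable and switch that is live at $j$.
This path is a decomposition of $(\Delta,A,e_q)$ of width at most $15$.
We show that
\begin{equation}
\label{eq:c}
A\nm^{\mathsf c}_\Delta e_q\text{ fails}\quad\text{if and only if}\quad\text{the system is solvable.}
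\end{equation}

\emph{Direction $\Rightarrow$ of \eqref{eq:c}:}\quad
Let $\eta$ be a c-representation, and let $\omega'\models A\ol{e_q}$ have least rank among the models of $A$.
All $x^+$ are true in $\omega'$.
The impacts are positive by Lemma~\ref{lem:tower}, so all $x^-$ are false and each switch has exactly one true atom $\sigma^b$.
Give $\sigma$ this value $b$, and give $x$ the value $\eta(x^-)$.
Let $J_j$ be active.
Change $\omega'$ by making $e_j,\dots,e_q$ true, $x^+$ false for $x\in L_j$, and $x^-$ true for $x\in R_j$.
The result is a model of $A$, so its rank is not smaller.
With Lemma~\ref{lem:tower} we get
\[
\sum_{x\in L_j}\eta(x^-)<\sum_{x\in L_j}\eta(x^+)\le\sum_{x\in R_j}\eta(x^-),
\]
which is $J_j$.

\emph{Direction $\Leftarrow$ of \eqref{eq:c}:}\quad
Scale a solution so that all values are integers and each active $J_j$ has slack at least $|L_j|$.
Put $\eta(x^-)=x$ and $\eta(x^+)=x+1$.
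If $\sigma$ has the value $b$, put $\eta(\sigma^b)=1$ and $\eta(\sigma^{1-b})=H$, where $H$ exceeds the number of switches plus $\sum_x\eta(x^+)$.
This is a c-representation by Lemma~\ref{lem:tower}.
Let $\omega'$ make exactly the atoms $x^+$ and the chosen atoms $\sigma^b$ true.
Then $\omega'\models A\ol{e_q}$ and $\kappa_\eta(\omega')<H$.

Let $\omega$ be any model of $A$ of rank less than $H$.
Its true switch atoms are exactly the chosen ones.
If no $Q_j$ holds in $\omega$, then $\xi(\omega)\supseteq\xi(\omega')$.
If $Q_j$ holds, then $J_j$ is active by (C2), and (C3) and (C4) give
\[
\kappa_\eta(\omega)-\kappa_\eta(\omega')\ge\sum_{x\in R_j}x-\sum_{x\in L_j}(x+1)\ge0.
\]
So $\omega'$ has least rank among the models of $A$, and the inference fails.
\end{proof}

\section{Hardness for Queries over Literals}
\label{sec:literals}

So far, the belief bases were simple and the queries were long.
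The next lemma shows that the antecedent can be moved into the base, at the price of connecting its parts.

\begin{lemma}
\label{lem:literal}
Let $(\Delta,A,B)$ be an instance of treewidth $w$, where $\Delta$ is a tower base and each of $A$ and $B$ is consistent.
In polynomial time one can construct an instance $(\Delta',s,B)$ of treewidth at most $w+2$, with an atom $s$, such that
\begin{equation}
\label{eq:literal}
A\nm_\Delta B\quad\text{if and only if}\quad s\nm_{\Delta'}B
\end{equation}
holds for every admissible layer rule and for c-inference.
\end{lemma}
\begin{proof}
Let $A_1,\dots,A_m$ be the conjuncts of $A$ and let $\ell=k+1$.
Take fresh atoms $s,p_0,\dots,p_\ell$, write $p=p_\ell$, and put
\[
\Gamma=\{(p\,|\,s\wedge(p\vee\ol{A_i}))\mid 1\le i\le m\}\cup\{(B\,|\,sp)\},\qquad
\Delta'=\Delta\cup T(p_0,\dots,p_\ell)\cup\Gamma.
\]
Adding $s$ and $p$ to all bags and attaching the new tower gives the bound on the width.
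A model of $s$ falsifies no member of $\Gamma$ iff it satisfies $\ol pA$ or $pB$.
The \emph{lift} of a model of $A$ over the old atoms is its extension in which $s$ is true and all $p_j$ are false.
It falsifies the same conditionals as the model itself.

Worlds in which $s$ is false falsify no member of $\Gamma$, so all tower conditionals have the layers given by Lemma~\ref{lem:tower}.
Verifying a member of $\Gamma$ makes $p$ true, and each model of $spB$ verifies all of $\Gamma$.
Hence $\Delta'$ is consistent and $\Gamma$ is its layer $\ell+1$.

Consider an admissible layer rule.
A model of $s$ that satisfies $p$ or $\ol A$ falsifies a conditional of layer at least $\ell$, so every lift is $\lw$-below it.
Any other model of $s$ either is a lift or lies $\lw$-above the lift obtained by making all $p_j$ false.
By Lemma~\ref{lem:rule}(b) and transitivity, the minimal models of $s$ are therefore the lifts that are minimal among the lifts.
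These are the lifts of the minimal models of $A$, which proves \eqref{eq:literal}.
It remains to treat c-inference.

\emph{Direction $\Rightarrow$ of \eqref{eq:literal}:}\quad
Let $\eta$ be a c-representation of $\Delta'$.
A formula over the old atoms has the same rank under $\eta$ and under its restriction to $\Delta$, because all new atoms can be made false.
So this restriction is a c-representation of $\Delta$.
Let $\omega$ be a model of $s$ of least rank.
It falsifies no member of $\Gamma$, since otherwise some verifying world would be a model of $s$ of smaller rank.
If $\omega\models pB$, we are done.
Otherwise $\omega\models A$.
Comparing $\omega$ with all lifts shows that its restriction to the old atoms is a model of $A$ of least rank, so $\omega\models B$.

\emph{Direction $\Leftarrow$ of \eqref{eq:literal}:}\quad
Let $\eta$ be a c-representation of $\Delta$ for which some $\omega\models A\ol B$ has least rank among the models of $A$, and let $H$ be the sum of all impacts.
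Give $p_j$ the impact $H+1+j$ and each member of $\Gamma$ the impact $2H+\ell+2$.
The conditions for the tower conditionals hold as in Lemma~\ref{lem:tower}.
Those for $\Gamma$ hold because $spB$ has rank at most $2H+\ell+1$.
So we have a c-representation of $\Delta'$.
The models of $s$ of rank at most $H$ are exactly the lifts.
Thus the lift of $\omega$ has least rank among the models of $s$, and it violates $B$.
\end{proof}

In both of our reductions, $A$ is consistent and $B$ is a literal.
Combining Lemma~\ref{lem:literal} with Propositions~\ref{prop:lower} and \ref{prop:c} therefore yields the following.

\begin{proposition}
Restrict attention to instances in which $A$ and $B$ are literals.
For system W, and for every admissible layer rule other than $\llex$, inference remains co-W[1]-hard for the parameter $w$, and under ETH it cannot be decided in time $f(w)\,n^{o(2^w)}$ for any computable $f$.
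Moreover, c-inference remains coNP-complete for treewidth at most $17$.
\end{proposition}

\section{Conclusions and Further Work}
\label{sec:conclusion}

In this paper, we showed that three operators satisfying syntax splitting differ sharply in their support for local computation.
Lexicographic inference is fixed-parameter tractable in the treewidth, system W takes time $n^{O(2^w)}$ with an exponent that is optimal under ETH, and c-inference is coNP-complete for a constant bound on the width.
The lower bound for system W cannot be avoided by weakening it while keeping system P, system Z, and independence, nor by passing to any admissible layer rule other than the lexicographic one.
We did not optimize the constants in the width bounds, and the least treewidth for which c-inference is hard remains open.
It would also be interesting to classify the layer rules that remain when invariance under shifting the layers is dropped.

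\end{document}
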